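# THE BEST DIMENSION-FREE RATE OF DETERMINISTIC HALF-QUADRATIC AND NEWTON-TYPE ALGORITHMS, FOR POTENTIALS OF POSITIVE CURVATURE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider penalized least squares criteria with a convex $\mathcal C^2$ potential $\phi$. Its Hessian is assumed positive definite on a known compact convex set that contains the penalized differences of the solution and of the initial guess. Half-quadratic and Newton algorithms minimize such criteria through linear systems whose matrices differ only by their weights. We determine exactly the best convergence factor per system that a deterministic algorithm can guarantee, uniformly over the data and the dimension. It equals $(r-1)/(r+1)$ where, for a scalar potential, $r^2$ is the largest ratio between two secant slopes of $\phi'$ that share an endpoint. A matrix formula covers vector potentials. The factor is attained by a reweighted Peaceman–Rachford scheme, and is approached arbitrarily closely with a fixed number of conjugate gradient iterations per system. For the hyperbolic potential with large curvature ratio $\kappa$, the optimal number of systems per digit has order $\kappa^{1/3}$. The best algorithm with uniform weights needs order $\kappa^{1/2}$, and the Geman–Reynolds algorithm at least order $\kappa^{2/3}$.

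**Key words.** Half-quadratic algorithms, Newton methods, optimal convergence rate, lower complexity bounds, truncated conjugate gradient, image restoration.

**AMS subject classifications.** 90C25, 90C60, 65K05, 68U10

## 1. Introduction.

In edge-preserving restoration, a signal or an image is commonly estimated by minimizing a penalized least squares criterion

$$\mathcal J(x)=\|Hx-y\|^2+\lambda\Phi(x),\qquad \Phi(x)=\sum_{c=1}^C\phi(V_cx),\qquad x\in\mathbb R^N, \tag{1.1}$$

where $\lambda>0$. Each clique $c$ has a difference operator $V_c\in\mathbb R^{d\times N}$, and $V$ is the matrix obtained by stacking them. The usual case is $d=1$, while isotropic penalties on images have $d=2$.

Many algorithms for (1.1) solve a sequence of systems

$$(2H^{\rm t}H+\lambda V^{\rm t}DV)\,x=b,\qquad D={\rm Diag}\{D_c\}. \tag{1.2}$$

For $d=1$, the weight $D_c$ is a constant in the half-quadratic construction of Geman and Yang (GY) [6]. It is $\phi'(t)/t$ in that of Geman and Reynolds (GR) [5], and $\phi''(t)$ in Newton's method, where $t$ is the current value of $V_cx$.

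Labat and Idier [9] gather the three choices into one family, in which (1.2) is solved by a truncated preconditioned conjugate gradient (PCG) method. They prove convergence at every truncation level. Their general theorem leaves the matrices almost free, whereas their experiments show that speed depends strongly on the weights and on the truncation. This raises the question studied here: *for a given potential, which weights are best, and how fast can an algorithm built on (1.2) be?*

Let $\phi$ be convex and $\mathcal C^2$, with a positive definite Hessian on a known compact convex set $\Omega$ that contains the differences of the minimizer and of the initial guess. We count systems (1.2) and products by $H^{\rm t}H$, and allow any other deterministic computation for free. We show that the best convergence factor valid for all data and all dimensions is exactly $(r_\phi-1)/(r_\phi+1)$. For $d=1$,

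$$r_\phi^2=\max_{s,t,t'\in\Omega}\frac{\sigma(s,t)}{\sigma(s,t')},\qquad \sigma(s,t)=\frac{\phi'(t)-\phi'(s)}{t-s},\qquad \sigma(s,s)=\phi''(s). \tag{1.3}$$

The two secants in (1.3) share an endpoint. For this reason $r_\phi^2$ can be as small as $\sqrt\kappa$, where $\kappa=\max_\Omega\phi''/\min_\Omega\phi''$ is the usual condition number.

For $d=1$ we also obtain the whole trade-off between the number of systems and their difficulty. If the weights within each system may differ by a factor at most $\chi$, then $r_\phi$ must be replaced by $\max\{r_\phi,\sqrt{\kappa/\chi}\}$.

Local rates of the GR and GY algorithms are studied in [1, 14], and rates of their subspace versions in [3]. Our algorithm builds on Peaceman–Rachford splitting [10]. For a fixed metric, Giselsson and Boyd [7] established the tight factor $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ for that method, and this is the closest earlier result. Variable metrics have also been used in splitting methods. Lorenz and Tran-Dinh [11] relax a scalar parameter toward a secant quotient, and prove convergence when its changes are summable. Blockwise penalties appear in [17], and [18] gives trajectory-dependent guarantees for online scaling. Our weights move by a fixed fraction at every iteration, and this movement produces the contraction. For $\ell_1$ regression, Ene and Vladu [4] give bounds on the number of reweighted systems that grow with the dimension.

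Our lower bound uses the resisting oracle of Nemirovsky and Yudin [12] and a chain in the spirit of [13]. Second-order lower bounds such as [2] concern Hessians evaluated at query points. In our setting the potential is prescribed and known, and the weights are arbitrary.

Section 2 introduces $r_\phi$. Section 3 presents the algorithm and its truncated version. Optimality is proved in Section 4, and Section 5 treats two edge-preserving potentials.

## 2. Background material on secant weights.

We write SPD for symmetric positive definite, and $\|v\|_X^2=v^{\rm t}Xv$. The following assumption holds throughout.

ASSUMPTION 2.1. *The set $\Omega\subset\mathbb R^d$ is compact and convex, with nonempty interior. The function $\phi:\mathbb R^d\to\mathbb R$ is convex and $\mathcal C^2$, and $\nabla^2\phi$ is SPD on $\Omega$.*

Let $\mu$ and $L$ be the smallest and largest eigenvalues of $\nabla^2\phi$ over $\Omega$, and let $\kappa=L/\mu$. To a pair $(s,t)\in\Omega^2$ we associate the increments

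$$\tau=t-s,\qquad \zeta=\nabla\phi(t)-\nabla\phi(s).$$

We have $\zeta=B\tau$, where the mean Hessian $B$ has its spectrum in $[\mu,L]$. For $r\ge1$, put

$$\gamma(r)=\frac{r+r^{-1}}2,\qquad q(r)=\frac{r-1}{r+1},\qquad\text{so that}\quad q(r)^2=\frac{\gamma(r)-1}{\gamma(r)+1}. \tag{2.1}$$

DEFINITION 2.2. *A map $G$ from $\Omega$ to the SPD $d\times d$ matrices is $r$-admissible if*

$$\|\tau\|^2_{G(s)}+\|\zeta\|^2_{G(s)^{-1}}\le 2\gamma(r)\,\tau^{\rm t}\zeta,\qquad\forall s,t\in\Omega. \tag{2.2}$$

*The number $r_\phi$ is the infimum of the $r\geq1$ for which such a map exists.*

LEMMA 2.3. *Every $r$-admissible map satisfies*

$$r^{-1}\tau^{\rm t}\zeta\le\|\tau\|^2_{G(s)}\le r\,\tau^{\rm t}\zeta. \tag{2.3}$$

*The constant map $\sqrt{\mu L}\,I$ is $\sqrt\kappa$-admissible. For every $r\ge r_\phi$, there is an $r$-admissible map with $(\mu/r)I\preceq G\preceq rLI$.*

*Proof.* For $\tau\neq0$, let $a=\|\tau\|_{G(s)}^2/\tau^{\rm t}\zeta$. The Cauchy–Schwarz inequality and (2.2) give $a+a^{-1}\le r+r^{-1}$, which is (2.3). The second claim follows by diagonalizing $B$.

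For the last claim, take $r_n$-admissible maps $G_n$ with $r_n\downarrow r$. At an interior point, $\tau$ takes all directions, so (2.3) gives $(\mu/r_n)I\preceq G_n\preceq r_nLI$ there. Given $s\in\Omega$, choose interior points $s_n\to s$, and let $G(s)$ be a limit point of $G_n(s_n)$. Inequality (2.2) passes to the limit. □

LEMMA 2.4. *Let $d=1$. Then (1.3) holds, and $\kappa^{1/4}\le r_\phi\le\kappa^{1/2}$. For $r\in[r_\phi,\sqrt\kappa]$, the map*

$$G(s)=\max\Big\{\mu r,\ r^{-1}\max_{t\in\Omega}\sigma(s,t)\Big\} \tag{2.4}$$

*is $r$-admissible and takes its values in $[\mu r,L/r]$.*

*Proof.* For $d=1$, (2.2) is equivalent to

$$r^{-1}\max_t\sigma(s,t)\le G(s)\le r\min_t\sigma(s,t).$$

This gives (1.3) and the claims on (2.4). If $\phi''(s)=L$ and $\phi''(t)=\mu$, then

$$\kappa=\frac{\sigma(s,s)}{\sigma(s,t)}\,\frac{\sigma(t,s)}{\sigma(t,t)}\le r_\phi^4.\qquad\square$$

The lower bound will rest on a dual description of $r_\phi$.

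LEMMA 2.5. *Let $1\le r<r_\phi$. There are interior points $s$ and $t_1,\dots,t_p\neq s$ of $\Omega$ such that the increments $\tau_i,\zeta_i$ of the pairs $(s,t_i)$ satisfy, for every SPD matrix $X$,*

$$\Big(\sum_i\|\tau_i\|_X^2\Big)\Big(\sum_i\|\zeta_i\|_{X^{-1}}^2\Big)\ge\gamma(r)^2\Big(\sum_i\tau_i^{\rm t}\zeta_i\Big)^2. \tag{2.5}$$

*Proof.* For positive semidefinite $T,Z$, let $F(X;T,Z)=\frac12{\rm tr}(XT+X^{-1}Z)$. The variational formula for the matrix fidelity [16, §3.2] states that

$$\Psi(T,Z):=\inf_{X\succ0}F(X;T,Z)={\rm tr}\big[(T^{1/2}ZT^{1/2})^{1/2}\big].$$

In particular, $\Psi$ is continuous.

Choose $r'\in(r,r_\phi)$. There is a point $s$ at which no SPD matrix satisfies (2.2) with $r'$ for all $t$. Let $\mathcal K$ be the closed convex hull of the pairs $(\tau\tau^{\rm t},\zeta\zeta^{\rm t})/\tau^{\rm t}\zeta$ for $t\ne s$. This set is compact, and $F$ is continuous, convex in $X$ and linear in $(T,Z)$. Sion's minimax theorem [15] therefore gives

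$$\max_{\mathcal K}\Psi=\inf_X\max_{\mathcal K}F\ge\gamma(r')>\gamma(r).$$

Hence there are finitely many points $t_i$ and coefficients $\nu_i>0$ with

$$\Psi\Big(\sum_i\nu_i\tau_i\tau_i^{\rm t},\sum_i\nu_i\zeta_i\zeta_i^{\rm t}\Big)>\gamma(r)\sum_i\nu_i\tau_i^{\rm t}\zeta_i.$$

By continuity, we may take $s$ and the $t_i$ interior, and the $\nu_i$ rational. By homogeneity and repetition of points, we may take all $\nu_i=1$. Minimizing $F$ over the positive multiples of $X$ gives (2.5). □

## 3. Global convergence.

### 3.1. Exact systems.

ASSUMPTION 3.1. *We have $\ker H\cap\ker V=\{0\}$, and $\mathcal J$ has a minimizer $\hat x$. The points $V_c\hat x$ and $V_cx_0$ belong to $\Omega$ for all $c$, where $x_0$ is the initial guess.*

Fix an $r$-admissible map with $g_1I\preceq G\preceq g_2I$ and $g_1>0$. Put $q=q(r)$, and let

$$M=2H^{\rm t}H+\lambda g_1V^{\rm t}V,$$

which is a matrix of GY type.

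For each clique, the algorithm maintains an affine model $t\mapsto D_{k,c}t+e_{k,c}$ of $\nabla\phi$. It starts from

$$D_{0,c}=G(V_cx_0),\qquad e_{0,c}=\nabla\phi(V_cx_0)-D_{0,c}V_cx_0.$$

Iteration $k\geq 0$ first solves

$$A_kx_{k+1}=2H^{\rm t}y-\lambda V^{\rm t}e_k,\qquad A_k=2H^{\rm t}H+\lambda V^{\rm t}D_kV. \tag{3.1}$$

It then updates each clique separately:

$$u_c=e_{k,c}+2D_{k,c}V_cx_{k+1},\qquad s_c=\arg\min_{s\in\Omega}\big\{\phi(s)+\tfrac12\|s\|^2_{D_{k,c}}-u_c^{\rm t}s\big\}, \tag{3.2}$$

$$D_{k+1,c}=q^2D_{k,c}+(1-q^2)\,G(s_c), \tag{3.3}$$

$$e_{k+1,c}=q^2(u_c-2D_{k,c}s_c)+(1-q^2)\big(\nabla\phi(s_c)-G(s_c)s_c\big). \tag{3.4}$$

The new model is a convex combination of the Peaceman–Rachford model and of the model with slope $G(s_c)$ that is exact at $s_c$. The values $\mathcal J(x_k)$ need not decrease monotonically.

By (3.3), $g_1I\preceq D_k\preceq g_2I$ for all $k$. Let $\hat t=V\hat x$ and $\hat z_c=\nabla\phi(\hat t_c)$. We measure the error of the models at the solution by

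$$\pi_k=\|D_k\hat t+e_k-\hat z\|_{D_k^{-1}}.$$

The next lemma allows for an inexact solution of (3.1).

LEMMA 3.2. *Let Assumption 3.1 hold, and let $x^*_{k+1}$ solve (3.1). Let (3.2)–(3.4) be applied to an arbitrary vector $x_{k+1}$, and put $\varepsilon_k=\lambda^{-1/2}\|x_{k+1}-x_{k+1}^*\|_{A_k}$. Then*

$$\|x^*_{k+1}-\hat x\|_{A_k}\le\sqrt\lambda\,\pi_k,\qquad \pi_{k+1}\le q\,(\pi_k+2\varepsilon_k). \tag{3.5}$$

*Proof.* Write $D=D_k$, $f=D\hat t+e_k-\hat z$ and $w=V(x^*_{k+1}-\hat x)$. Since $\nabla\mathcal J(\hat x)=0$, we have $A_k(x_{k+1}^*-\hat x)=-\lambda V^{\rm t}f$. Therefore

$$\lambda\|w\|_D^2\le\|x_{k+1}^*-\hat x\|^2_{A_k}=-\lambda f^{\rm t}w\le\lambda\pi_k\|w\|_D.$$

This proves the first inequality. It also gives

$$\|f+2Dw\|^2_{D^{-1}}=\pi_k^2+4f^{\rm t}w+4\|w\|_D^2\le\pi_k^2.$$

The vector $v=u-\hat z-D\hat t$ equals $f+2Dw+2DV(x_{k+1}-x^*_{k+1})$, so

$$\|v\|_{D^{-1}}\le\pi_k+2\varepsilon_k. \tag{3.6}$$

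Now fix a clique and omit its index. Let $\tau,\zeta$ be the increments of the pair $(s,\hat t)$, and put $z=u-Ds$. The optimality condition of (3.2) gives $(\nabla\phi(s)-z)^{\rm t}\tau\ge0$, that is, $(\hat z-z)^{\rm t}\tau\ge\tau^{\rm t}\zeta$. We have $v=z-\hat z-D\tau$. Hence $f'=z-\hat z+D\tau$ satisfies

$$\|f'\|^2_{D^{-1}}\le\|v\|^2_{D^{-1}}-4\tau^{\rm t}\zeta. \tag{3.7}$$

By (2.2) and (2.1), the vector $f''=G(s)\tau-\zeta$ satisfies

$$(1-q^2)\|f''\|^2_{G(s)^{-1}}\le2(1-q^2)(\gamma(r)-1)\,\tau^{\rm t}\zeta=4q^2\tau^{\rm t}\zeta. \tag{3.8}$$

According to (3.3)–(3.4), the error of the new model at $\hat t$ is $q^2f'+(1-q^2)f''$. The function

$$(a,X)\mapsto\|a\|^2_{X^{-1}}=\sup_b\,(2a^{\rm t}b-b^{\rm t}Xb)$$

is jointly convex. The contribution of the clique to $\pi_{k+1}^2$ is therefore at most

$$q^2\|f'\|^2_{D^{-1}}+(1-q^2)\|f''\|^2_{G(s)^{-1}}\le q^2\|v\|^2_{D^{-1}},$$

by (3.7) and (3.8). Summing over the cliques and using (3.6) completes the proof. □

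THEOREM 3.3. *Under Assumptions 2.1 and 3.1, algorithm (3.1)–(3.4) satisfies*

$$\|x_k-\hat x\|_M\le2\sqrt{\lambda rL}\;q^k\,\|V(x_0-\hat x)\|,\qquad\forall k\ge1.$$

*In particular, $\|V(x_k-\hat x)\|\le2\sqrt{rL/g_1}\,q^k\|V(x_0-\hat x)\|$.*

*Proof.* Applying (2.2) to the pairs $(V_cx_0,\hat t_c)$ gives

$$\pi_0^2\le2(\gamma(r)-1)L\|V(x_0-\hat x)\|^2\le4rLq^2\|V(x_0-\hat x)\|^2. \tag{3.9}$$

Since $M\preceq A_{k-1}$, Lemma 3.2 gives $\|x_k-\hat x\|_M\le\sqrt\lambda\,q^{k-1}\pi_0$. □

### 3.2. Truncated systems.

We now replace the solution of (3.1) by $I_0$ iterations of PCG with preconditioner $M$. For $k\ge1$, PCG starts from $x_k$. For $k=0$, it starts from $x_0'=x_0-M^{-1}\nabla\mathcal J(x_0)$.

THEOREM 3.4. *Let Assumptions 2.1 and 3.1 hold. Let $\chi=g_2/g_1$, $\bar q\in(q,1)$, and*

$$I_0\ge\frac{\sqrt\chi}2\,\ln\frac{10\sqrt\chi}{\bar q\,(\bar q-q)}.$$

*Then $\|x_k-\hat x\|_M\le c_0\sqrt\lambda\,\bar q^{\,k}\|V(x_0-\hat x)\|$ for all $k\geq1$, where $c_0$ depends only on $r,L,g_1,g_2,\bar q$.*

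*Proof.* We have $M\preceq A_k\preceq\chi M$. By the standard PCG estimate [8], the error in the $A_k$-norm is multiplied by at most

$$2\Big(\frac{\sqrt\chi-1}{\sqrt\chi+1}\Big)^{I_0}\le2e^{-2I_0/\sqrt\chi}\le\vartheta:=\frac{\bar q(\bar q-q)}{5\sqrt\chi}.$$

Let $\sqrt\lambda\,\omega_k$ be the $A_k$-distance from the starting point of the $k$th PCG run to $\hat x$. Lemma 3.2 and $A_{k+1}\preceq\chi A_k$ give

$$\varepsilon_k\le\vartheta(\omega_k+\pi_k),\qquad \omega_{k+1}\le\sqrt\chi\,(\pi_k+\varepsilon_k).$$

Put $a=3\sqrt\chi/(2\bar q)$ and $\beta=\max\{\pi_0,\omega_0\}$. We claim that $\pi_k\le\beta\bar q^{\,k}$ and $\omega_k\le a\beta\bar q^{\,k}$. This is true for $k=0$. If it is true for $k$, then $\varepsilon_k\le\frac12(\bar q-q)\beta\bar q^{\,k}$, whence

$$\pi_{k+1}\le q(1+\bar q-q)\beta\bar q^{\,k}\le\beta\bar q^{\,k+1},\qquad \omega_{k+1}\le\tfrac32\sqrt\chi\,\beta\bar q^{\,k}=a\beta\bar q^{\,k+1}.$$

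It remains to bound $\beta$. Inequality (3.9) bounds $\pi_0$. Moreover, $M(x_0'-\hat x)=\lambda V^{\rm t}w$, where

$$w_c=g_1V_c(x_0-\hat x)-\nabla\phi(V_cx_0)+\hat z_c.$$

Hence $\omega_0\le\sqrt{\chi/g_1}\,(g_1+L)\|V(x_0-\hat x)\|$. □

## 4. Optimality.

For $\chi\in[1,\infty)$, we say that weights have *spread at most $\chi$* if $gI\preceq D_c\preceq\chi gI$ for all $c$ and some $g\ge0$. The value $\chi=\infty$ allows arbitrary symmetric positive semidefinite blocks.

DEFINITION 4.1. *A $(K,\chi)$-algorithm is a deterministic procedure that receives $\phi,\Omega,\lambda,V,x_0$ and $H^{\rm t}y$, makes at most $K$ adaptive queries, and returns a vector $x_{\rm out}$. Each query returns either a product $2H^{\rm t}Hb$, or the exact solution of a nonsingular system (1.2) whose weights have spread at most $\chi$. The algorithm chooses $b$ and $D$ freely.*

Gradients and Hessian-vector products of $\mathcal J$ cost one query each. The model thus contains the GR, GY and Newton algorithms, nonlinear conjugate gradient, and splitting methods based on (1.2). It also contains PCG-truncated algorithms whose preconditioners have the form (1.2) or do not depend on $H$. Put

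$$r_\chi=\max\{r_\phi,\sqrt{\kappa/\chi}\}.$$

Our hard problems have $V=I$, so that $x$ consists of one $d$-vector per clique. The value of $x_0$ at a clique is called its *base point*.

A *pattern* is a list of pairs $(s_i,t_i)$, $1\le i\le p$, of interior points of $\Omega$ with $s_i\ne t_i$. We write $\tau_i,\zeta_i$ for their increments, and $S=\sum_i\tau_i^{\rm t}\zeta_i$. A *placement of $n$ copies* assigns each pair to $n$ cliques with base point $s_i$, all $np$ cliques being distinct. It defines vectors $\boldsymbol\tau$ and $\boldsymbol\zeta$, equal to the assigned increments on those cliques and to zero elsewhere. Note that $\boldsymbol\tau^{\rm t}\boldsymbol\zeta=nS$.

LEMMA 4.2. *Let $1<r<r_\chi$. There is a pattern with the following property. Given $np$ cliques whose base points form $n$ copies of $(s_1,\dots,s_p)$, and SPD weights $D$ of spread at most $\chi$, some placement on these cliques satisfies*

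$$\|\boldsymbol\tau\|_D\,\|\boldsymbol\zeta\|_{D^{-1}}\ge(n-1)\gamma(r)S. \tag{4.1}$$

*Proof.* Suppose first that $r<r_\phi$, and take the pattern of Lemma 2.5. All its base points coincide, so we may draw the assignment uniformly at random. Put

$$a_c=\sum_i\|\tau_i\|^2_{D_c},\qquad b_c=\sum_i\|\zeta_i\|^2_{D_c^{-1}}.$$

By (2.5) and the arithmetic-geometric mean inequality, $a_cb_{c'}+a_{c'}b_c\ge2\gamma(r)^2S^2$. Expand $\|\boldsymbol\tau\|^2_D\|\boldsymbol\zeta\|^2_{D^{-1}}$, and keep only the terms that involve two different copies. Their expected sum is $n(n-1)$ times the mean of $a_cb_{c'}$ over $c\ne c'$. This is at least $n(n-1)\gamma(r)^2S^2$, so some assignment satisfies (4.1).

Otherwise, $\chi r^2<\kappa$. Choose two short interior segments on which $\tau^{\rm t}\zeta/\|\tau\|^2$ is close to $L$ and to $\mu$, respectively. After shortening one of them, we have

$$\tau_1^{\rm t}\zeta_1=\tau_2^{\rm t}\zeta_2=S/2,\qquad\|\tau_2\|^2\ge\chi r^2\|\tau_1\|^2.$$

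For one copy, with weights $D_1$ and $D_2$, the ratio $a=\|\tau_2\|^2_{D_2}/\|\tau_1\|^2_{D_1}$ is at least $r^2$. Since $\|\zeta_i\|_{D_i^{-1}}\ge S/(2\|\tau_i\|_{D_i})$,

$$\Big(\sum_i\|\tau_i\|^2_{D_i}\Big)\Big(\sum_i\|\zeta_i\|^2_{D_i^{-1}}\Big)\ge\frac{S^2}4(2+a+a^{-1})\ge\gamma(r)^2S^2.$$

The Cauchy–Schwarz inequality over the $n$ copies gives (4.1). □

Fix $1<r_0<r<r_\chi$ and a pattern given by Lemma 4.2, and write $\gamma_0=\gamma(r_0)$. Let the integer $n_*$ be large enough, and $\epsilon_0\in(0,1/3]$ small enough, that

$$\sqrt{1-\epsilon_0^2}\,(1-1/n_*)\,\gamma(r)\ge\gamma_0. \tag{4.2}$$

The next lemma hides a placement from a subspace of small dimension.

LEMMA 4.3. *Let $n\ge n_*$, $m\ge1$ and $0<\epsilon\le\epsilon_0$. Consider a block made of $p$ groups of at least $np(1+2m/\epsilon^2)$ cliques each, where group $i$ has base point $s_i$. On this block, let $D$ be SPD weights of spread at most $\chi$, and let $E$ be a subspace of dimension at most $m$. Then there are a placement of $n$ copies and vectors $\boldsymbol\zeta',\boldsymbol\xi\in E^\perp$ such that*

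$$\boldsymbol\tau^{\rm t}\boldsymbol\zeta'=nS,\qquad\boldsymbol\tau^{\rm t}\boldsymbol\xi=\gamma_0nS,\qquad\|\boldsymbol\xi\|_{D^{-1}}=\|\boldsymbol\zeta'\|_{D^{-1}}, \tag{4.3}$$

$$\|\boldsymbol\zeta'-\boldsymbol\zeta\|\le2\epsilon\|\boldsymbol\zeta\|,\qquad\|Pv\|\le\epsilon\|v\|\quad\forall v\in E, \tag{4.4}$$

*where $P$ is the coordinate projector onto the cliques of the placement.*

*Proof.* Let $\Pi$ and $\Pi'$ be the orthogonal projectors onto $E$ and $D^{1/2}E$. The traces of the diagonal $d\times d$ blocks of $\Pi+\Pi'$ add up to at most $2m$. So at most $2mnp/\epsilon^2$ of these traces exceed $\epsilon^2/(np)$. Among the other cliques, choose $n$ in each group, and place the copies as in Lemma 4.2. Then $\|P\Pi\|^2\le{\rm tr}(P\Pi P)\le\epsilon^2$, and likewise $\|P\Pi'\|\le\epsilon$. This gives the second part of (4.4).

It follows that $(I-P)v\mapsto-\boldsymbol\zeta^{\rm t}v$ is a well-defined linear form on $(I-P)E$, of norm at most $\epsilon\|\boldsymbol\zeta\|/\sqrt{1-\epsilon^2}$. Let $w\in(I-P)E$ represent it, and set $\boldsymbol\zeta'=\boldsymbol\zeta+w$. Then $\boldsymbol\zeta'\perp E$, and the first part of (4.4) holds. Since $Pw=0$, we also have $\boldsymbol\tau^{\rm t}\boldsymbol\zeta'=nS$ and $\|\boldsymbol\zeta'\|_{D^{-1}}\ge\|\boldsymbol\zeta\|_{D^{-1}}$.

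Finally, let $\boldsymbol\xi=D^{1/2}z$, where $z$ ranges over the sphere of radius $\|\boldsymbol\zeta'\|_{D^{-1}}$ in $\ker\Pi'$. Every such $\boldsymbol\xi$ lies in $E^\perp$ and has the required norm. By (4.1) and (4.2), the largest value of $\boldsymbol\tau^{\rm t}\boldsymbol\xi$ is

$$\|\boldsymbol\zeta'\|_{D^{-1}}\|(I-\Pi')D^{1/2}\boldsymbol\tau\|\ge\sqrt{1-\epsilon^2}\,\|\boldsymbol\zeta\|_{D^{-1}}\|\boldsymbol\tau\|_D\ge\gamma_0nS.$$

The sphere is symmetric, and it is connected because $\dim\ker\Pi'\ge2$. The value $\gamma_0nS$ is therefore attained. □

THEOREM 4.4. *Let Assumption 2.1 hold, and let $\chi\in[1,\infty]$ and $0<\varrho<q(r_\chi)$. There is $c_1>0$ with the following property. For every $K\ge1$ and every $(K,\chi)$-algorithm, there is a problem satisfying Assumption 3.1, with $V=I$, $\lambda=1$ and $N=O(K^2\varrho^{-4K})$, on which*

$$\|x_{\rm out}-\hat x\|\ge c_1\varrho^K\|x_0-\hat x\|>0.$$

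*The constants depend only on $\phi,\Omega,\chi,\varrho$.*

*Proof.* We build a chain of layers while the algorithm runs, in such a way that each query reveals only one new layer.

*Parameters.* Choose $r_0$ above so that $q_0=q(r_0)>\varrho$. Enlarge $n_*$ so that $q_0^{-2}+1/n_*\le\varrho^{-2}$. Define

$$n_{K+2}=0,\qquad n_{K+1}=n_*,\qquad n_{j-1}=\lfloor n_j/q_0^2\rfloor+1\quad(1\le j\le K+1).$$

Then $\sum_jn_j\le\nu:=n_*\varrho^{-2K-2}/(1-\varrho^2)$. By (2.1),

$$a_j:=S\,[\,n_{j-1}(\gamma_0-1)-n_j(\gamma_0+1)\,]>0,\qquad1\le j\le K+2.$$

Put $\epsilon=\epsilon_0/\sqrt\nu$ and $m=K+2$. Take disjoint blocks numbered $0,\dots,K+1$, each made of $p$ groups of $\lceil n_0p(1+2m/\epsilon^2)\rceil$ cliques as in Lemma 4.3. This fixes $x_0$, and $N=O(K^2\varrho^{-4K})$.

To *build layer $j$* from given weights and a list of at most $m$ vectors, we restrict them to block $j$ and apply Lemma 4.3, with $n=n_j$ and $E$ the span of the list. We extend the resulting vectors $\boldsymbol\tau_j,\boldsymbol\zeta_j,\boldsymbol\zeta_j',\boldsymbol\xi_j$ by zero. With $\boldsymbol\zeta'_{K+2}=\boldsymbol\xi_{K+2}=0$, define

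$$h_j=(\boldsymbol\zeta'_{j-1}-\boldsymbol\xi_{j-1})+(\boldsymbol\zeta'_j+\boldsymbol\xi_j),\qquad Q_j=\epsilon I+\sum_{i=1}^j\frac{h_ih_i^{\rm t}}{2a_i},\qquad 1\le j\le K+2.$$

*Answers.* Build layer $0$ from identity weights and the list $(x_0)$. Announce

$$2H^{\rm t}y=\epsilon x_0+\nabla\Phi(x_0)+\tfrac12(\boldsymbol\zeta_0'+\boldsymbol\xi_0). \tag{4.5}$$

We may assume that the algorithm makes exactly $K$ queries. Query $j$ is treated as follows.

- For a product with $b$, set $v_j=b$. Build layer $j$ from identity weights and $(x_0,v_1,\dots,v_j)$, and answer $Q_jv_j$.
- For a system $(D,b)$, put $\bar D=D+\epsilon I$, which has spread at most $\chi$. Build layer $j$ from $\bar D$ and $(x_0,v_1,\dots,v_{j-1},\bar D^{-1}b)$, and answer $v_j=(Q_j+D)^{-1}b$.

In both cases,

$$(\boldsymbol\zeta_j'-\boldsymbol\xi_j)^{\rm t}v_j=0. \tag{4.6}$$

For a product, this holds by construction. For a system, $v_j$ is a linear combination of $\bar D^{-1}b$ and $\bar D^{-1}h_1,\dots,\bar D^{-1}h_j$. The first of these vectors is in the list. Those with $i<j$ vanish on block $j$. For the last one, (4.3) gives

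$$(\boldsymbol\zeta_j'-\boldsymbol\xi_j)^{\rm t}\bar D^{-1}h_j=\|\boldsymbol\zeta'_j\|^2_{\bar D^{-1}}-\|\boldsymbol\xi_j\|^2_{\bar D^{-1}}=0.$$

Once $x_{\rm out}$ is returned, build layer $K+1$ from identity weights and $(x_0,v_1,\dots,v_K,x_{\rm out})$. Set $Q=Q_{K+2}$ and $H=(Q/2)^{1/2}$. Since $H$ is invertible, (4.5) defines $y$.

By (4.6) and the choice of the later lists, $h_i^{\rm t}v_j=0$ whenever $i>j$. Thus $Qv_j=Q_jv_j$, and every answer is exact for this problem. Being deterministic, the algorithm returns $x_{\rm out}$ on it.

*The minimizer.* Let $\boldsymbol\tau=\sum_j\boldsymbol\tau_j$, $x^\circ=x_0+\boldsymbol\tau$ and $\ell^2=\sum_{i=1}^p\|\tau_i\|^2$, so that $\ell\le\|\boldsymbol\tau\|\le\ell\sqrt\nu$. We have $h_j^{\rm t}x_0=0$, and (4.3) gives $h_j^{\rm t}\boldsymbol\tau=-a_j$. Hence

$$Qx^\circ=\epsilon x^\circ-\tfrac12\sum_{j=1}^{K+2}h_j,\qquad\nabla\Phi(x^\circ)=\nabla\Phi(x_0)+\sum_{j=0}^{K+1}\boldsymbol\zeta_j.$$

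When these are combined with (4.5), all the $\boldsymbol\xi_j$ cancel. Using (4.4), we obtain

$$\nabla\mathcal J(x^\circ)=\epsilon\boldsymbol\tau+\sum_j(\boldsymbol\zeta_j-\boldsymbol\zeta_j'),\qquad\|\nabla\mathcal J(x^\circ)\|\le\epsilon_0(1+2L)\ell.$$

Choose $\rho\in(0,\ell/4]$ smaller than the distance from the points of the pattern to the boundary of $\Omega$. We take $\epsilon_0$, independently of $K$, so small that $\epsilon_0(1+2L)\ell<\mu\rho/2$. On the ball of center $x^\circ$ and radius $\rho$, all clique values lie in $\Omega$, and $\mathcal J$ is $\mu$-strongly convex. Hence $\mathcal J>\mathcal J(x^\circ)$ on the boundary of the ball. By convexity, the minimizer $\hat x$ lies inside it, so Assumption 3.1 holds.

*The error.* Let $\Delta=\|x_{\rm out}-x^\circ\|$, and let $P$ be the projector of layer $K+1$. By (4.4),

$$\Delta\ge\|P\boldsymbol\tau\|-\|P(x_{\rm out}-x_0)\|\ge\ell-\epsilon(\Delta+\|\boldsymbol\tau\|)\ge\ell-\tfrac13(\Delta+\ell).$$

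Thus $\Delta\ge\ell/2$ and $\|x_{\rm out}-\hat x\|\ge\ell/4$. On the other hand, $0<\|x_0-\hat x\|\le2\ell\sqrt\nu$. The ratio of the two distances is at least $1/(8\sqrt\nu)$, which has the form $c_1\varrho^K$. □

We can now state the main result. Define the minimax error

$$\mathcal E_K(\chi)=\inf\ \sup\ \frac{\|V(x_{\rm out}-\hat x)\|}{\|V(x_0-\hat x)\|}.$$

The infimum is over $(K,\chi)$-algorithms. The supremum is over problems of every size that satisfy Assumption 3.1 and $Vx_0\ne V\hat x$, with $\phi$ and $\Omega$ fixed.

THEOREM 4.5. *Let Assumption 2.1 hold. Suppose either that $d=1$ and $\chi\in[1,\infty]$, or that $d$ is arbitrary and $\chi\in\{1,\infty\}$. Then*

$$\lim_{K\to\infty}\mathcal E_K(\chi)^{1/K}=\frac{r_\chi-1}{r_\chi+1},\qquad r_\chi=\max\{r_\phi,\sqrt{\kappa/\chi}\},$$

*and algorithm (3.1)–(3.4) attains this factor.*

*Proof.* The lower bound is Theorem 4.4, and it is trivial if $r_\chi=1$. For the upper bound, apply Theorem 3.3 with $r=r_\chi$. When $d=1$, use the map (2.4), which yields weights of spread at most $\kappa/r_\chi^2\le\chi$. When $\chi=1$ or $\chi=\infty$, use the corresponding map of Lemma 2.3. Each iteration makes one query. □

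## 5. Application to edge-preserving potentials.

Let $\Omega=\{t:\|t\|\le R\}$ and $\delta>0$. The first potential below is the one used in the experiments of [9].

PROPOSITION 5.1. *Let $\phi(t)=\sqrt{\delta^2+\|t\|^2}$, with $d$ arbitrary, and put $\Gamma=\sqrt{1+R^2/\delta^2}$. Then $\kappa=\Gamma^3$ and*

$$\kappa^{1/3}\le r_\phi\le2\kappa^{1/3}.$$

*The GR weight divided by $\Gamma$, namely $G(s)=I/(\Gamma\phi(s))$, is $r$-admissible for $r=\Gamma+R/\delta$.*

*Proof.* We have $L=1/\delta$ and $\mu=1/(\delta\Gamma^3)$. Take $\|s\|=R$ and let $t$ vary on the segment from $0$ to $s$. The quotient $\tau^{\rm t}\zeta/\|\tau\|^2$ equals $1/(\delta\Gamma)$ at $t=0$, and tends to $\mu$ as $t\to s$. Since the direction of $\tau$ is fixed, (2.3) gives $r_\phi\ge\Gamma$.

For arbitrary $s,t\in\Omega$, put $w=\phi(s)$ and $w'=\phi(t)$. Let $a$ be the distance between the unit vectors $(\delta,s)/w$ and $(\delta,t)/w'$. Direct calculation gives

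$$\tau^{\rm t}\zeta=\tfrac12(w+w')a^2,\qquad\|\zeta\|\le a.$$

The triangle with vertices $0$, $(\delta,s)$ and $(\delta,t)$ has base $\|\tau\|$, height at least $\delta$, and area at most $ww'a/2$. Hence $\delta\|\tau\|\le ww'a$. Since $w,w'\le\delta\Gamma$,

$$\frac{\|\tau\|^2}{\Gamma w}+\Gamma w\|\zeta\|^2\le\Gamma(w'+w)a^2=2\Gamma\,\tau^{\rm t}\zeta.$$

Finally, $\gamma(\Gamma+R/\delta)=\Gamma$ and $\Gamma+R/\delta\le2\Gamma$. □

PROPOSITION 5.2. *For the Fair potential $\phi(t)=|t|-\delta\ln(1+|t|/\delta)$ with $d=1$, we have $\kappa=(1+R/\delta)^2$ and $\kappa^{1/4}\le r_\phi\le\sqrt2\,\kappa^{1/4}$.*

*Proof.* Let $b(t)=1/(\delta+|t|)$, so that $\phi'(t)=tb(t)$ and $\phi''=\delta b^2$. If $st\ge0$, then $\sigma(s,t)=\delta b(s)b(t)$. Otherwise,

$$\sigma(s,t)=\frac{|s|b(s)+|t|b(t)}{|s|+|t|}.$$

In both cases $b(s)/\sqrt\kappa\le\sigma(s,t)\le2b(s)$. Lemma 2.4 gives the result. □

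For comparison, consider the family of [9] with $N=C=1$, $V=\lambda=1$, a small scalar $H$, and $y$ chosen so that $\hat x=R$. Whatever the direction and the truncation, its stepsize formula gives $x_{k+1}=x_k-\theta\mathcal J'(x_k)/B(x_k)$, where $\theta\in(0,2)$ and $B$ is the GR or GY matrix. As $H\to0$, the local factor tends to $1-\theta\phi''(R)/b$. Here $b=\phi'(R)/R$ for GR, and $b\ge\phi''(0)$ for GY.

Table 5.1 collects the resulting orders.

| Potential | GY stepsize | GR stepsize | Best with uniform weights | Best with arbitrary weights |
|---|---|---|---|---|
| Hyperbolic | at least $\kappa$ | at least $\kappa^{2/3}$ | $\kappa^{1/2}$ | $\kappa^{1/3}$ |
| Fair | at least $\kappa$ | at least $\kappa^{1/2}$ | $\kappa^{1/2}$ | $\kappa^{1/4}$ |

TABLE 5.1. *Order of the worst-case number of systems per digit of accuracy, as $R/\delta\to\infty$.*

The results also quantify truncation. Let $d=1$ and $r\in[r_\phi,\sqrt\kappa]$, and use the weights (2.4). Theorem 3.4 gives the factor $\bar q=r/(r+1)$ with

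$$I_0=\Big\lceil\frac{\sqrt\kappa}{2r}\ln(40\sqrt\kappa)\Big\rceil$$

PCG iterations per system. The total is $O(\sqrt\kappa\ln(2\kappa))$ PCG iterations per digit, for every such $r$. These iterations only make queries of spread one, so Theorem 4.5 shows that the total is optimal up to the logarithm when $\kappa$ is large.

With a GY preconditioner, accurate inner solutions therefore bring no worst-case gain in the total count. This is consistent with the advantage of severe truncation observed in [9]. The gain from $\sqrt\kappa$ to $r_\phi$ is realized when a weighted system costs about as much as an unweighted one.

Theorem 4.5 concerns deterministic algorithms and guarantees that are uniform in the dimension. Its hard problems grow with $K$, so it is compatible with the superlinear convergence of Newton's method on a fixed problem. Randomized algorithms and nonconvex potentials are not covered.
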